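\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Pa}{\Psi^{adj}}
\newcommand{\Pc}{\Psi^{c}}
\newcommand{\Pu}{\Psi^{up}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\artanh}{artanh}

\title{Bounding and identifying the causal effect of a threshold-based intervention under Rosenbaum's model of unmeasured confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the absence of unmeasured confounding, the threshold-response function of van der Laan, Zhang and Gilbert (2023) gives the risk of disease after every participant's biomarker is raised above a threshold. We show that variation of the biomarker above the threshold, which a dichotomized analysis discards, can bound or remove the bias due to unmeasured confounding. We work in Rosenbaum's exponential-tilt model for a bounded continuous dose, with any finite sensitivity parameter and with overlap above the threshold. If risk is nonincreasing in the biomarker and in the confounder, the causal risk lies between the threshold-response and an explicit least-squares extrapolation. These bounds coincide when the observed curve is flat above the threshold, and they can be estimated efficiently under the usual nuisance rate conditions. If instead protection saturates above the threshold, the causal risk is point identified, and we determine its minimax rate. With finitely many covariate strata and the biomarker scaled to $[0,1]$, the rate at threshold $v$ is $n^{-1/2+\{\artanh\sqrt v+o(1)\}/\log\log n}$ for every positive sensitivity parameter. It is attained by a confidence interval that is valid in finite samples. With arbitrary covariates and black-box nuisance estimates, having error $n^{-q}$, $q\le 1/2$, for the outcome regression and $n^{-p}$ for the biomarker and missingness mechanisms, the minimax exponent is $q+\omega\min(p,1/2-q)$. Here $\omega\in(0,1)$ is an explicit ratio of elliptic integrals.
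\end{abstract}

\section{Introduction and previous work}

A central question in the analysis of a vaccine trial is whether participants with a low immune response would have been protected had their response been high. Donovan, Hudgens and Gilbert (2019) studied the risk $E[Y\mid A\ge v]$ among participants whose biomarker $A$ exceeds a threshold $v$. Van der Laan, Zhang and Gilbert (2023) adjusted this risk for baseline covariates $W$ and constructed an efficient estimator of the resulting threshold-response function $E_WE[Y\mid A\ge v,W]$. Building on Stitelman et al.\ (2010), they identified it with the risk under a stochastic intervention that moves everyone above $v$. They also proved that, when no outcomes are missing, replacing $A$ by $1(A\ge v)$ costs nothing in efficiency. The causal interpretation requires that $W$ contain all confounders. Immune responses are not randomized, however, and frail participants may both respond poorly and fall ill more often for other reasons. A threshold can then appear protective when raising the biomarker would accomplish nothing.

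The usual response is a sensitivity analysis; see Gilbert et al.\ (2023) for immune correlates. A standard model for a continuous dose is that of Rosenbaum (1989), in which an unobserved variable exponentially tilts an otherwise arbitrary dose distribution. The work closest to ours in this model is Zhang, Small and Heng (2024), who derive worst-case inference for threshold attributable effects in matched studies. Dalal and Tchetgen Tchetgen (2025) bound dose-response curves in a larger model defined by odds-ratio inequalities, using the outcome distribution at one dose at a time. Zhang (2026) gives bounds under smoothness restrictions. Negative controls can yield point identification (Lipsitch et al., 2010; Miao et al., 2018), but they require additional variables.

Our starting point is that a confounder which helps decide who crosses the threshold also helps decide how far they exceed it. Its effect on risk therefore leaves a trace in the risk curve above the threshold. Under Rosenbaum's model and overlap conditions, we obtain the following results. (1) If risk is nonincreasing in the biomarker and the confounder, the hidden bias is bounded by an explicit functional of the slope of risk above the threshold. No other bound that is linear in the risk function is uniformly tighter. A cruder bound, which also vanishes for a flat curve, holds without the exponential form. (2) The explicit bounds have doubly robust estimators that are efficient under standard rate conditions. (3) If protection saturates above the threshold, as in the classical threshold models of Siber et al.\ (2007) and Chen et al.\ (2013), the causal risk is identified without monotonicity, although the dichotomized data do not identify it. With finitely many strata, confounding of any fixed strength costs only a factor $n^{o(1)}$, and we find the leading constant in the logarithm of this factor. (4) With arbitrary covariates and nonparametric nuisance rates the cost is polynomial, even if the distribution of the biomarker given the covariates is known. We find its exact exponent.

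Several ingredients come from earlier work. Our monotonicity conditions are latent-variable versions of those of Manski and Pepper (2000), and the lower bound in (1) is their selection argument. Eckles et al.\ (2025) use a known noise distribution to balance a latent variable across a regression discontinuity; here the baseline dose distribution is unknown. Extrapolation by Chebyshev expansions and the role of harmonic measure are established in numerical analysis (Demanet and Townsend, 2019; Batenkov et al., 2019; Trefethen, 2020). A recent preprint (arXiv:2612.45279) obtains minimax exponents involving harmonic measure for an average treatment effect without overlap. In our problem analyticity is a consequence of the confounding model, and the gap between (3) and (4) arises because the class of curves that confounding can produce is not convex. The formulation of (4) follows the structure-agnostic framework of Balakrishnan et al.\ (2023) and Jin and Syrgkanis (2024).

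Section 2 sets up the model, and Section 3 gives the bounds and the identification result. Section 4 derives the efficient influence function of the upper bound. Section 5 presents the estimators and their optimality, and Section 6 gives a numerical illustration. Proofs are in the Web Appendices.

\section{Notation, data structure, and estimand of interest}

We observe $n$ independent copies of $O=(W,A,\Delta,\Delta Y)\sim P_0$. The covariates $W$ lie in $\mathbb R^d$, the biomarker $A\in[0,1]$ has conditional density $g_0(a\mid w)$, and the binary outcome $Y$ is recorded when $\Delta=1$. Fix $v\in(0,1)$ and write $I=[v,1]$ and $D_v=1(A\ge v)$. Let $Q_0(a,w)=E_0[Y\mid A=a,W=w,\Delta=1]$ and $G_0(a,w)=P_0(\Delta=1\mid A=a,W=w)$. Let $F_v(\cdot\mid w)$ be the law of $A$ given $A\ge v$ and $W=w$. We write $P_0f$ and $P_nf$ for population and sample means, and $\norm{\cdot}$ for the $L^2(P_0)$ norm. The threshold-response is
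$$\Pa_v=E_0Q_{0,v}(W),\qquad Q_{0,v}(w)=\int Q_0(t,w)\,F_v(dt\mid w).$$

Let $U\in[0,1]$ be an unobserved confounder, whose law given $W$ is arbitrary. Counterfactual outcomes are $Y_a=f_Y(a,W,U,U_Y)$, with $Y=Y_A$, and we put $r(a,w,u)=Ef_Y(a,w,u,U_Y)$. The intervention of van der Laan et al.\ leaves a participant with $A\ge v$ alone, and gives any other participant an independent draw from $F_v(\cdot\mid W)$. Our estimand $\Pc_v$ is the mean outcome under this intervention. By a \emph{model} we mean a specification of $f_Y$ and of the joint law of all variables. We use the following conditions.
\begin{enumerate}[label=(A\arabic*)]
\item For some $\delta>0$, each of $P_0(A\ge v\mid W)$, $\Var_0(A\mid A\ge v,W)$ and $G_0(A,W)$ is at least $\delta$ almost surely.
\item $\Delta$ and $Y$ are independent given $(A,W)$.
\item $U_Y$ is independent of $(W,U,A)$.
\item For a specified $\gamma\in(0,\infty)$, the density of $A$ given $W=w$ and $U=u$ has the form $\zeta(w,u)\,\eta(a,w)\exp(\gamma au)$, where $\eta$ is unknown and $\zeta$ normalizes.
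\item (Monotonicity.) $r(a,w,u)$ is nonincreasing in $a$ and in $u$.
\item (Saturation.) For a specified $\tau\ge0$, $|r(a,w,u)-r(v,w,u)|\le\tau$ for all $a\ge v$ and all $w,u$.
\end{enumerate}

Conditions (A1) and (A2) are those of van der Laan et al., with the addition that the biomarker varies above the threshold. Condition (A3) says that $(W,U)$ would suffice for adjustment, and (A4) is Rosenbaum's model. It holds, for example, if $A$ given $(W,U)$ is normal with mean $m(W)+\gamma\sigma^2U$ and variance $\sigma^2$, truncated to $[0,1]$. Since $U$ can be rescaled, $\gamma$ need only be an upper bound. Since $U$ can be constant, (A3) and (A4) alone do not restrict $P_0$.

Conditions (A5) and (A6) are used separately. Under (A5) a higher biomarker does no harm, and confounding acts in the direction that creates spurious protection. Under (A6) with $\tau=0$, which we call exact saturation, raising the biomarker beyond $v$ has no further effect. Every intervention that places all participants above $v$ then has risk $\Pc_v$. Saturation does not restrict the dose-response below $v$, nor the dependence of risk on $(W,U)$.

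\section{Causal interpretation and identification under unmeasured confounding}

Let $\pi_w$ be the probability measure proportional to $\zeta(w,u)P(U\in du\mid W=w)$. By Bayes' rule and (A3)--(A4), the risk at dose $t$ of participants whose natural biomarker value is $a$ is
\begin{equation}\label{eq:b}
b_t(a,w):=E[Y_t\mid A=a,W=w]=\frac{\int r(t,w,u)e^{\gamma au}\,\pi_w(du)}{\int e^{\gamma au}\,\pi_w(du)}.
\end{equation}
By (A2) we may take $Q_0(a,w)=b_a(a,w)$ for all $a$. Conditioning on $(W,A)$ and on the assigned dose gives
\begin{equation}\label{eq:psi}
\Pc_v=E_0\Big[D_vQ_0(A,W)+(1-D_v)\int b_t(A,W)\,F_v(dt\mid W)\Big].
\end{equation}
Hidden bias arises because $b_t(a,w)$ differs from $b_t(t,w)$.

\subsection{Bounds from the risk gradient above the threshold}

The basic phenomenon does not depend on the exponential form. Consider the following relaxation, which reduces to (A4) when $\kappa=1$.
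\begin{enumerate}
\item[(A4$'$)] Condition (A4) holds with $\gamma au$ replaced by $\int_0^a\int_0^u\varrho(s,w,u')\,du'\,ds$, where $\varrho$ is unknown, continuous in $(s,u')$, and satisfies $\gamma/\kappa\le\varrho\le\gamma$ for some $\kappa\ge1$.
\end{enumerate}

\begin{proposition}\label{prop:flat}
Assume (A1)--(A3), (A4$'$) and (A5). Let $v'>v$ satisfy $P_0(v\le A<v'\mid W)\ge\delta$ and $P_0(A\ge v'\mid W)>0$ almost surely. Then
$$0\le\Pc_v-\Pa_v\le2\kappa e^{2\gamma}\delta^{-2}\,\big(\Pa_v-\Pa_{v'}\big).$$
\end{proposition}

Thus the hidden bias at $v$ is at most a constant times the further decline of the threshold-response function. If the function takes the same value at $v$ and $v'$, that value is the causal risk, however large $\gamma$ and $\kappa$ may be.

Under (A4) the crude constant can be replaced by an explicit formula. Put $X=e^{-\gamma A}$ and
$$\mu_v(w)=E_0[X\mid A\ge v,W=w],\qquad
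\beta_v(w)=\frac{\Cov_0\{X,Q_0(A,W)\mid A\ge v,W=w\}}{\Var_0(X\mid A\ge v,W=w)}.$$
Define
$$\Pu_v=\Pa_v+E_0\big[\beta_v(W)\{X-\mu_v(W)\}\big].$$
The threshold-response fits a constant to the participants above the threshold, within levels of $W$, and averages the fit over everyone. The parameter $\Pu_v$ does the same with a straight line in $X$.

\begin{theorem}\label{thm:bounds}
Under (A1)--(A5),
$$\Pa_v\le\Pc_v\le\Pu_v.$$
Among models satisfying (A1)--(A5), the following also hold. In (b) and (c), fix any law of $(W,A,\Delta)$ that satisfies (A1) and has $P_0(A<v)>0$.
\begin{enumerate}[label=(\alph*)]
\item Every observed-data law that can arise is generated by a model with $\Pc_v=\Pa_v$.
\item For each $\eps>0$ there is a model with $Q_0\le\eps$ and $\Pc_v-\Pa_v\ge(1+\eps)^{-2}(\Pu_v-\Pa_v)>0$.
\item If a bounded function $k$ satisfies $\Pc_v\le E_0[k(A,W)Q_0(A,W)]\le\Pu_v$ in every model, then the second inequality is always an equality.
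\end{enumerate}
\end{theorem}

Part (b) shows that the upper bound is nearly attained by models with rare outcomes. We do not claim that it is attained at every $P_0$. The proof rests on the fact that monotone confounding produces a risk curve that is concave in $X$, whatever the distribution of $U$.

\subsection{Identification under saturation}

Let $\mathcal B$ be the class of functions
$$a\mapsto\int r(u)e^{\gamma au}\pi(du)\Big/\int e^{\gamma au}\pi(du),$$
where $\pi$ is a probability measure on $[0,1]$ and $r:[0,1]\to[0,1]$ is measurable. These are the risk curves that confounding alone can produce.

\begin{proposition}\label{prop:id}
Assume (A1)--(A4) and exact saturation. For almost every $w$ there is exactly one $b(\cdot,w)\in\mathcal B$ that agrees with $Q_0(\cdot,w)$ almost everywhere under $F_v(\cdot\mid w)$, and $\Pc_v=E_0b(A,W)$. In contrast, the law of $(W,D_v,\Delta,\Delta Y)$ does not identify $\Pc_v$, even if (A5) holds and no outcome is missing.
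\end{proposition}

Under saturation, the position of the biomarker within $I$ acts as a negative control exposure. Any risk gradient there is due to confounding, and (A4) determines its continuation below $v$. Unlike Proposition \ref{prop:flat}, this argument uses the exponential form. Its statistical value depends on the stability of the continuation, which we determine in Section 5.

\section{Efficient influence function of the upper bound}

Let $Z=(1,X)^\top$ and $\Sigma_0(W)=E_0[D_vZZ^\top\mid W]$, and define
$$\theta_0(W)=\Sigma_0(W)^{-1}E_0[D_vZQ_0\mid W],\qquad\lambda_0(W)=\Sigma_0(W)^{-1}E_0[Z\mid W].$$
Then $\Pu_v=E_0[Z^\top\theta_0]=E_0[D_vZ^\top\lambda_0\,Q_0]$. For working functions $(Q,G,\theta,\lambda)$, put
$$\phi(O)=Z^\top\theta+D_vZ^\top\lambda\Big\{\frac{\Delta}{G}(Y-Q)+Q-Z^\top\theta\Big\},$$
and let $\phi_0$ be this function at the true nuisance values.

\begin{lemma}\label{lem:eif}
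Under (A1), the efficient influence function of $\Pu_v$ in the nonparametric model is $\phi_0-\Pu_v$. For bounded working functions with $G$ bounded away from zero,
\begin{equation}\label{eq:rem}
P_0\phi-\Pu_v=E_0\Big[D_vZ^\top\lambda\Big(\frac{G_0}{G}-1\Big)(Q_0-Q)\Big]+E_0\big[(\lambda-\lambda_0)^\top\Sigma_0(\theta_0-\theta)\big].
\end{equation}
\end{lemma}

The remainder is a sum of mixed products in the sense of Rotnitzky et al.\ (2021). The lemma also holds with $Z=1$ and $\Pa_v$ in place of $\Pu_v$, and it then recovers the influence function of van der Laan et al.\ (2023). Neither version requires estimating a conditional density.

\section{Methodology}

\subsection{Efficient and doubly robust inference for the bounds}

We use a cross-fitted one-step estimator (Chernozhukov et al., 2018).
\begin{enumerate}
\item Split the sample into a fixed number of folds of nearly equal size.
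\item For each fold, obtain estimates $(Q_n,G_n,\theta_n,\lambda_n)$ from the other folds.
\item Let $\widehat\Psi^{up}_v$ be the sample mean of $\phi(O_i)$, each term evaluated at the estimates for its fold. Define $\widehat\Psi^{adj}_v$ in the same way with $Z=1$.
\end{enumerate}
The following conditions apply to each fold.
\begin{enumerate}[label=(B\arabic*)]
\item The four estimates are bounded by a constant, and $G_n\ge\delta$.
\item Each estimate converges in probability, in $L^2(P_0)$, to its target.
\item $\norm{G_n-G_0}\norm{Q_n-Q_0}+\norm{\lambda_n-\lambda_0}\norm{\theta_n-\theta_0}=o_P(n^{-1/2})$.
\end{enumerate}
Condition (B3) holds if all four errors are $o_P(n^{-1/4})$, the rate assumed by van der Laan et al.

\begin{theorem}\label{thm:eff}
Under (A1) and (B1)--(B3), $\widehat\Psi^{up}_v-\Pu_v=(P_n-P_0)\phi_0+o_P(n^{-1/2})$, so the estimator is efficient in the nonparametric model. Under (A1) and (B1), it is consistent if one factor in each product in (B3) is $o_P(1)$. The same statements hold for $\widehat\Psi^{adj}_v$.
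\end{theorem}

Suppose that (A1)--(A5) and (B1)--(B3) hold on a finite grid of thresholds, with positive influence function variances. The estimators of both bounds are then jointly asymptotically normal. Take simultaneous Wald limits from their estimated covariance matrix, and keep the lower limit for each $\Pa_v$ and the upper limit for each $\Pu_v$. The resulting intervals cover all $\Pc_v$ with at least the nominal asymptotic probability. Any threshold whose upper limit is below a chosen risk level can thus be declared protective. Where the observed curve is flat above $v$, the interval has length $O_P(n^{-1/2})$.

\subsection{Almost parametric inference with finitely many strata}

We now replace monotonicity by saturation. Fix $K\ge1$ and $0<\delta\le1/K$. Let $\mathcal M_K(\tau)$ consist of the models that satisfy (A2)--(A4) and (A6), with $W\in\{1,\dots,K\}$ and $P_0(W=w)g_0(a\mid w)G_0(a,w)\ge\delta$ for all $w$ and $a\in I$. We construct a confidence interval as follows.
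\begin{enumerate}
\item Set $\rho_n=[\log\{2(K+1)/\alpha\}/(2n)]^{1/2}$.
\item Let $\mathcal C_n$ consist of the functions $\tilde b$ with $\tilde b(\cdot,w)\in\mathcal B$ for each $w$ and
$$\max_w\sup_{t\in I}\big|P_n[1(W=w,A\ge t)\,\Delta\{Y-\tilde b(A,W)\}]\big|\le\rho_n+\tau.$$
\item Report the part of $\big[\inf_{\mathcal C_n}P_n\tilde b-\rho_n-\tau,\ \sup_{\mathcal C_n}P_n\tilde b+\rho_n+\tau\big]$ that lies in $[0,1]$. Report the empty set if $\mathcal C_n$ is empty.
\end{enumerate}
Step 2 retains the confounding curves that fit the stratum-specific threshold-response functions above $v$. Define
$$c_v=2\artanh\sqrt v=\log\frac{1+\sqrt v}{1-\sqrt v},\qquad \mathcal L(\eps)=\frac{\log(1/\eps)}{\log\log(1/\eps)}.$$

\begin{theorem}\label{thm:strata}
The interval has coverage at least $1-\alpha$ throughout $\mathcal M_K(\tau)$, for every $n$. Now fix $\alpha\in(0,1/2)$, let $\tau_n\to0$, and put $\eps_n=\max(n^{-1/2},\tau_n)$. Over $\mathcal M_K(\tau_n)$, the following three quantities all have the form
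\begin{equation}\label{eq:rate}
\eps_n\exp\big[\{c_v+o(1)\}\mathcal L(\eps_n)\big]:
\end{equation}
the worst-case expected length of this interval, the least worst-case expected length of any interval with coverage $1-\alpha$, and the minimax mean absolute error for $\Pc_v$.

Under exact saturation the rate is
$$n^{-1/2+\{\artanh\sqrt v+o(1)\}/\log\log n}.$$
It is unchanged if (A5) is also imposed, and one estimator sequence attains it for every fixed $\gamma$.
\end{theorem}

The leading constant depends on the position of the threshold but not on the strength of confounding. Since $c_v>0$, the rate $n^{-1/2}$ cannot be attained uniformly. The theorem also measures the effect of imperfect saturation: a residual dose effect of size $\tau$ costs $\tau^{1-o(1)}$. The $o(1)$ terms depend on $\gamma$ and may vanish slowly.

\subsection{The minimax exponent with arbitrary covariates}

With continuous covariates, errors in the fitted curves must be corrected by averaging over different values of $W$. Averages of members of $\mathcal B$ form a much larger class than $\mathcal B$ itself, and this changes the rate. Define
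\begin{equation}\label{eq:omega}
\omega=\frac{\int_0^{1}\{s(e^{\gamma v}-s)(e^\gamma-s)\}^{-1/2}\,ds}{\int_0^{e^{\gamma v}}\{s(e^{\gamma v}-s)(e^\gamma-s)\}^{-1/2}\,ds}\in(0,1).
\end{equation}
Let $S=\{z\in\mathbb C:|\operatorname{Im}z|<\pi/\gamma\}$. For $R>1$, let $\mathcal E_R$ be the interior of the ellipse with foci $\pm1$ and semiaxes summing to $R$. Web Appendix D gives an explicit $R$ and a conformal map $J:S\to\mathcal E_R$ that is increasing on the real line and takes $I$ onto $[-1,1]$.

Suppose that pilot functions $(Q_n,g_n,G_n)$ are available, for instance from an independent sample, and treat them as fixed. We require that $Q_n\in[0,1]$, $G_n\in[\delta,1]$, and $g_n$ be a conditional density with $g_n\ge\delta$ on $I$, where $0<\delta\le1/2$. Write $\norm{f}_*^2=E_0\int_0^1f(a,W)^2da$. For $q\in[0,1/2]$ and $p\in[0,\infty]$, let $\mathcal M_n$ consist of the models that satisfy (A2)--(A4) and exact saturation, have $g_0,G_0\ge\delta$ on $I$, and obey
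$$\norm{(Q_n-Q_0)1_I}_*\le n^{-q},\qquad\norm{g_n-g_0}_*+\norm{(G_n-G_0)1_I}_*\le n^{-p}.$$
The law of $W$ is unrestricted. Put $\nu=\min(p,1/2-q)$ and define an estimator as follows.
\begin{enumerate}
\item Fix a finite $1/n$-net of $\mathcal B$ in the supremum norm on $[0,1]$. Let $b_n(\cdot,w)$ be its element closest to $Q_n(\cdot,w)$ in $L^2(I)$, with ties broken in a fixed order.
\item With $N=\lceil\nu\log n/\log R\rceil$ and $L_j$ the Legendre polynomials, set
$$H_N(a,s)=J'(s)\sum_{j=0}^N(j+\tfrac12)L_j\{J(a)\}L_j\{J(s)\},\qquad k_n(s,w)=\int_0^1H_N(a,s)g_n(a\mid w)\,da.$$
\item Report
$$\widehat\Psi^c_v=P_n\Big[b_n(A,W)+\frac{\Delta D_v\,k_n(A,W)}{g_n(A\mid W)G_n(A,W)}\{Y-b_n(A,W)\}\Big].$$
\end{enumerate}
This is an augmented inverse-probability-weighted estimator in which the intervention density is replaced by a signed density $k_n$ on $I$.

\begin{theorem}\label{thm:general}
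Uniformly over the pilot functions,
$$\sup_{\mathcal M_n}E|\widehat\Psi^c_v-\Pc_v|\le n^{-q-\omega\min(p,\,1/2-q)+o(1)}.$$
Conversely, for the pilots $Q_n=1/2$ and $g_n=G_n=1$, there is a $c>0$ such that every estimator $T$ satisfies
$$\sup_{\mathcal M_n}E|T-\Pc_v|\ge c\,n^{-q-\omega\min(p,\,1/2-q)}/\log n\qquad(n\ge2).$$
The lower bound holds even if (A5) is imposed and no outcome is missing.
\end{theorem}

The exponent is positive if either $p$ or $q$ is positive, which is a form of double robustness. When $p=q=1/4$ it equals $(1+\omega)/4$. It is less than $1/2$ whenever $q<1/2$, even when $g_0$ and $G_0$ are known ($p=\infty$). Without hidden confounding, such knowledge would give the rate $n^{-1/2}$ by weighting alone.

\section{Numerical illustration}

Consider a population with no covariates, $A$ uniform, $v=1/2$ and $\gamma=2$. Let the observed risk be $0.10$ below the threshold and $0.010+0.005e^{-2a}$ above it. Then $\Pa_v\approx0.0112$. The monotone-response upper bound for $\Pc_v$ is $E_0Y\approx0.0556$. Using (A4) one dose at a time, through the inequality $\operatorname{logit}b_t(a)\le\operatorname{logit}Q_0(t)+\gamma(t-a)$, gives an upper bound of about $0.0215$. Theorem \ref{thm:bounds} gives $\Pu_v\approx0.0122$, which reduces the remaining width about tenfold.

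For the rate in Theorem \ref{thm:general}, take $e^\gamma=2$ and $v=1/2$. Then $\omega\approx0.54$, so nuisance errors of order $n^{-1/4}$ give an exponent of about $0.39$.

\section{Conclusions}

Without unmeasured confounding or missing outcomes, the exact biomarker values add no efficiency for estimating the threshold-response. Under Rosenbaum's model they carry information about hidden bias. With monotone risk they give bounds that are estimable at rate $n^{-1/2}$ and close as the curve flattens. With saturation they identify the causal risk, at the rates in Theorems \ref{thm:strata} and \ref{thm:general}.

These conclusions need the confounder to keep influencing the biomarker above the threshold. A confounder that affects only $1(A\ge v)$ leaves no trace there and is excluded by (A4) and (A4$'$). Point identification also relies on the exponential form, so the bounds are the safer choice when that form is in doubt. We have not addressed efficient computation for Sections 5.2 and 5.3, case-cohort sampling, or the exact identified set under (A5) alone.

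\section*{References}
{\small
\begin{description}[itemsep=0pt,font=\normalfont]
\item Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\item Batenkov, D., Demanet, L. and Mhaskar, H. N. (2019). Stable soft extrapolation of entire functions. \emph{Inverse Problems} 35.
\item Chen, X., Bailleux, F., Desai, K., Qin, L. and Dunning, A. J. (2013). A threshold method for immunological correlates of protection. \emph{BMC Medical Research Methodology} 13.
\item Chernozhukov, V. et al.\ (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21.
\item Dalal, A. and Tchetgen Tchetgen, E. J. (2025). Partial identification of causal effects for endogenous continuous treatments. arXiv:2508.13946.
\item Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. \emph{Foundations of Computational Mathematics} 19.
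\item Donovan, K. M., Hudgens, M. G. and Gilbert, P. B. (2019). Nonparametric inference for immune response thresholds of risk in vaccine studies. \emph{Annals of Applied Statistics} 13.
\item Eckles, D., Ignatiadis, N., Wager, S. and Wu, H. (2025). Noise-induced randomization in regression discontinuity designs. \emph{Biometrika} 112.
\item \emph{Extrapolation beyond overlap: Minimax risk and model sensitivity.} Preprint, arXiv:2612.45279.
\item Gilbert, P. B., Fong, Y., Kenny, A. and Carone, M. (2023). A controlled effects approach to assessing immune correlates of protection. \emph{Biostatistics} 24.
\item Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.
\item Lipsitch, M., Tchetgen Tchetgen, E. and Cohen, T. (2010). Negative controls: a tool for detecting confounding and bias in observational studies. \emph{Epidemiology} 21.
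\item Lyons, R. (2003). Determinantal probability measures. \emph{Publications Math\'ematiques de l'IH\'ES} 98.
\item Manski, C. F. and Pepper, J. V. (2000). Monotone instrumental variables: with an application to the returns to schooling. \emph{Econometrica} 68.
\item Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability} 18.
\item Miao, W., Geng, Z. and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika} 105.
\item Rosenbaum, P. R. (1989). Sensitivity analysis for matched observational studies with many ordered treatments. \emph{Scandinavian Journal of Statistics} 16.
\item Rotnitzky, A., Smucler, E. and Robins, J. M. (2021). Characterization of parameters with a mixed bias property. \emph{Biometrika} 108.
\item Siber, G. R. et al.\ (2007). Estimating the protective concentration of anti-pneumococcal capsular polysaccharide antibodies. \emph{Vaccine} 25.
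\item Stitelman, O. M., Hubbard, A. E. and Jewell, N. P. (2010). The impact of coarsening the explanatory variable of interest in making causal inferences. U.C. Berkeley Division of Biostatistics working paper.
\item Trefethen, L. N. (2013). \emph{Approximation Theory and Approximation Practice}. SIAM.
\item Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. \emph{BIT Numerical Mathematics} 60.
\item van der Laan, L., Zhang, W. and Gilbert, P. B. (2023). Nonparametric estimation of the causal effect of a stochastic threshold-based intervention. \emph{Biometrics} 79. arXiv:2107.11459.
\item Zhang, Jeffrey, Small, D. S. and Heng, S. (2024). Sensitivity analysis for matched observational studies with continuous exposures and binary outcomes. \emph{Biometrika} 111. arXiv:2401.06909.
\item Zhang, Junzhe (2026). Sharp bounds on continuous treatment effects under unobserved confounding. arXiv:2610.33278.
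\end{description}}

\section*{Supporting Information}
The Web Appendices contain the proofs for (A) the bounds and identification, (B) efficient estimation of the bounds, (C) finitely many strata, and (D) arbitrary covariates.

\section*{Web Appendix A: Bounds and identification}

We repeatedly construct models in the following way. Choose a law of $(W,A)$, measures $\pi_w$, and a function $r$ with values in $[0,1]$. Given $(W,A)=(w,a)$, draw $U$ from the law proportional to $e^{\gamma au}\pi_w(du)$. Set $f_Y=1\{U_Y\le r(a,w,u)\}$ with $U_Y$ an independent uniform variable, and draw $\Delta$ independently given $(W,A)$. Then (A2)--(A4) and \eqref{eq:b} hold, with $\eta(a,w)=g_0(a\mid w)/\int e^{\gamma au}\pi_w(du)$.

\subsection*{Proof of Proposition \ref{prop:flat}}
Fix $w$ and omit it from the notation, writing $F=F_v(\cdot\mid w)$ and $Q=Q_0$. Let $\ell(a,u)$ be the double integral in (A4$'$). The law of $U$ given $A=a$ is $\pi^a(du)\propto e^{\ell(a,u)}\pi(du)$, and \eqref{eq:psi} holds with $b_t(a)=\int r(t,u)\pi^a(du)$. The derivative of $b_t$ is the covariance of $r(t,U)$ and $\partial_a\ell(a,U)$ under $\pi^a$. Hence
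$$-b_t'(a)=\iint_{u<u'}\{r(t,u)-r(t,u')\}\{\partial_a\ell(a,u')-\partial_a\ell(a,u)\}\,\pi^a(du)\pi^a(du')\ge0.$$
So $b_t(a)$ is nonincreasing in $a$, and by (A5) it is nonincreasing in $t$. It follows that $Q$ is nonincreasing and that $b_t(s)$ lies between $Q(s)$ and $Q(t)$. By \eqref{eq:psi},
\begin{equation}\label{eq:bias}
\Pc_v-\Pa_v=E_0\Big[(1-D_v)\int\{b_t(A,W)-Q_0(t,W)\}F_v(dt\mid W)\Big]\ge0.
\end{equation}

For any $a,s$, the function $\ell(a,\cdot)-\ell(s,\cdot)$ has oscillation at most $\gamma$, so $d\pi^a/d\pi^s\le e^\gamma$. The second factor in the double integral lies between $\gamma(u'-u)/\kappa$ and $\gamma(u'-u)$. Therefore $\max|b_t'|\le\kappa e^{2\gamma}\min|b_t'|$ on $[0,1]$. For $a<v$ and $s,t\in I$ this gives
$$|s-t|\,\{b_t(a)-Q(t)\}\le\kappa e^{2\gamma}|b_t(s)-b_t(t)|\le\kappa e^{2\gamma}|Q(s)-Q(t)|.$$
By (A1), $\int|s-t|F(ds)\ge\int(s-t)^2F(ds)\ge\delta$. Integrating over $s$ and $t$ yields
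$$\int\{b_t(a)-Q(t)\}F(dt)\le2\kappa e^{2\gamma}\delta^{-1}\int|Q(s)-Q(v')|F(ds).$$
Let $m_1$ and $m_2$ be the $F$-averages of $Q$ on $[v,v')$ and $[v',1]$. Since $Q$ is monotone, the last integral is at most $m_1-m_2$. Also $Q_{0,v}-Q_{0,v'}=F([v,v'))(m_1-m_2)\ge\delta(m_1-m_2)$. Substitution in \eqref{eq:bias} completes the proof. \qed

\subsection*{Concavity of confounding curves}
\begin{lemma}\label{lem:concave}
If $b\in\mathcal B$ is generated by a nonincreasing $r$, then $b$ is a nondecreasing concave function of $x=e^{-\gamma a}$.
\end{lemma}
\begin{proof}
Since $r=\int_0^11(r>c)\,dc$, it suffices to treat $r=1_B$ with $B$ an initial segment of $[0,1]$. If $\pi(B)$ is $0$ or $1$, then $b$ is constant. Otherwise
$$\frac{b}{1-b}=\int_B\frac{\pi(du)}{m_u(x)},\qquad m_u(x)=\int_{B^c}x^{-(u'-u)}\pi(du').$$
Each $m=m_u$ has the form $\int x^{-s}\sigma(ds)$ for a positive measure $\sigma$ on $[0,1]$, and is therefore nonincreasing. By the Cauchy--Schwarz inequality and $2s^2\le s(s+1)$,
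$$2x^2(m')^2\le2m\int s^2x^{-s}\sigma(ds)\le x^2mm''.$$
Thus $(1/m)''=\{2(m')^2-mm''\}/m^3\le0$, so the odds $b/(1-b)$ are nondecreasing and concave. The map $o\mapsto o/(1+o)$ preserves both properties.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:bounds}}
The lower bound is \eqref{eq:bias}. For the upper bound, again fix $w$ and write $x_a=e^{-\gamma a}$. Let $\mu$ and $\sigma^2$ be the mean and variance of $x_t$ under $F$. For $a<v\le t<s$, Lemma \ref{lem:concave} and the inequality $b_t(s)\ge Q(s)$ give
\begin{equation}\label{eq:secant}
b_t(a)\le b_t(t)+\frac{x_a-x_t}{x_t-x_s}\{b_t(t)-b_t(s)\}\le\ell_{t,s}(x_a),
\end{equation}
where $\ell_{t,s}$ is the line through $(x_t,Q(t))$ and $(x_s,Q(s))$.

Define the probability measure $\Pi(dt,ds)=(x_t-x_s)^2F(dt)F(ds)/(2\sigma^2)$. We need two of its properties. The first is Jacobi's representation of the least-squares line as an average of secants. By symmetry in $(t,s)$,
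$$\int\ell_{t,s}(x)\,d\Pi=\sigma^{-2}\iint Q(t)(x_t-x_s)(x-x_s)F(ds)F(dt)=Q_{0,v}+\beta_v(x-\mu).$$
The second is an instance of stochastic domination for determinantal measures (Lyons, 2003), which we check directly. For any $B$ with $F(B)>0$,
$$\Pi(B\times B)=F(B)^2\Var_F(x_t\mid t\in B)/\sigma^2\le F(B),$$
because $F(B)\Var_F(x_t\mid t\in B)\le\int_B(x_t-\mu)^2dF\le\sigma^2$. Taking $B$ to be an upper interval shows that $\min(t,s)$ under $\Pi$ is stochastically smaller than a draw from $F$. Since $b_t(a)$ is nonincreasing in $t$, \eqref{eq:secant} gives
$$\int b_t(a)F(dt)\le\int b_{\min(t,s)}(a)\,d\Pi\le Q_{0,v}+\beta_v(x_a-\mu)\qquad(a<v).$$
Above the threshold, the least-squares line has the same $F$-mean as $Q$. Inserting these two facts in \eqref{eq:psi} gives $\Pc_v\le\Pu_v$.

For (a), take $U$ constant and $r(a,w,u)=Q_0(a,w)$, which we have shown to be nonincreasing in $a$.

For (b), let $\pi_w$ be supported on $\{0,1\}$ with $\pi_w(\{0\})/\pi_w(\{1\})=\eps$, and let $r=1-u$. Then $b_t=Q_0=\eps X/(1+\eps X)$, whose slope in $X$ lies in $[\eps(1+\eps)^{-2},\eps]$. The same is true of $\beta_v$, which is an average of secant slopes. Put $m=E_0[(1-D_v)\{X-\mu_v(W)\}]$. The integrand is positive on $\{A<v\}$, so $m>0$. Since $E_0[D_v\{X-\mu_v(W)\}\mid W]=0$, we have $0<\Pu_v-\Pa_v\le\eps m$. By \eqref{eq:bias}, $\Pc_v-\Pa_v\ge\eps(1+\eps)^{-2}m$.

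For (c), write $\Pu_v=E_0[k_0Q_0]$ with $k_0=D_vZ^\top\lambda_0$, and note that $E_0[k_0X]=E_0X$. In the model just constructed $\Pc_v=E_0Q_0$. Dividing $\Pc_v\le E_0[kQ_0]$ by $\eps$ and letting $\eps\to0$ gives $E_0[(k_0-k)X]\le0$. The unconfounded models with $r=1(a\le t,w\in B)$ give
$$h_B(t):=E_0[(k_0-k)1(A\le t,W\in B)]\ge0$$
for all $t\in[0,1]$ and measurable $B$. Now $X=e^{-\gamma}+\gamma\int_0^11(A\le t)e^{-\gamma t}dt$, so the continuous function $h_{\mathbb R^d}$ must vanish. As $h_B+h_{B^c}=h_{\mathbb R^d}$, every $h_B$ vanishes. Hence $k=k_0$ almost surely. \qed

\subsection*{Proof of Proposition \ref{prop:id}}
For $M(z)=\int e^{\gamma zu}\pi(du)$ and $z=x+iy\in S$,
\begin{equation}\label{eq:zero}
|M(z)|\ge\operatorname{Re}\{e^{-i\gamma y/2}M(z)\}=\int e^{\gamma xu}\cos\{\gamma y(u-\tfrac12)\}\pi(du)\ge M(x)\cos(\gamma y/2)>0.
\end{equation}
Members of $\mathcal B$ are therefore analytic on $S$ and uniformly bounded on compact subsets of $S$. Two of them that agree on a real set of positive Lebesgue measure coincide. Under exact saturation, $b_t=b_v$ for all $t\ge v$. So $b_v(\cdot,w)$ is the unique member of $\mathcal B$ described in the proposition, and \eqref{eq:psi} gives $\Pc_v=E_0b_v(A,W)$.

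For the last claim, take the model in the proof of Theorem \ref{thm:bounds}(b), without covariates or missingness. It satisfies (A5) and exact saturation, and $\Pc_v>\Pa_v$. The unconfounded model with $r(a,u)=E_0[Y\mid D_v=1(a\ge v)]$ satisfies the same conditions and gives the same law of $(D_v,Y)$. Its causal risk is $\Pa_v$. \qed

\section*{Web Appendix B: Efficiency of the estimators of the bounds}

\subsection*{Proof of Lemma \ref{lem:eif}}
By (A1), $\det\Sigma_0\ge\delta^3\gamma^2e^{-2\gamma}$. The entries of $\Sigma_0$ are at most one, so $\Sigma_0^{-1}$, $\theta_0$ and $\lambda_0$ are bounded. Conditioning on $(A,W)$ shows that $P_0\phi-\Pu_v$ equals the first term of \eqref{eq:rem} plus
$$E_0[D_vZ^\top\lambda\,(Q_0-Z^\top\theta)]+E_0[Z^\top(\theta-\theta_0)]=E_0[\lambda^\top\Sigma_0(\theta_0-\theta)]+E_0[\lambda_0^\top\Sigma_0(\theta-\theta_0)].$$
This proves \eqref{eq:rem}.

Now let $dP_\eps=(1+\eps s)dP_0$, with $s$ bounded and of mean zero. The nuisance functions of $P_\eps$ differ uniformly by $O(\eps)$ from those of $P_0$. Apply \eqref{eq:rem} with true law $P_\eps$ and with the nuisances of $P_0$ as working functions. This gives $\Pu_v(P_\eps)=P_\eps\phi_0+O(\eps^2)$, so the pathwise derivative is $P_0[(\phi_0-\Pu_v)s]$. Such scores are dense in the nonparametric tangent space, and hence $\phi_0-\Pu_v$ is the efficient influence function. \qed

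\subsection*{Proof of Theorem \ref{thm:eff}}
Let $P_n'$ be the empirical measure of one fold, and let $\phi_n$ be $\phi$ at the estimates for that fold. Then
$$P_n'\phi_n-\Pu_v=(P_n'-P_0)\phi_0+(P_n'-P_0)(\phi_n-\phi_0)+(P_0\phi_n-\Pu_v).$$
Conditionally on the other folds, the second term has mean zero and variance $O(\norm{\phi_n-\phi_0}^2/n)$. It is $O_P(n^{-1/2})$ under (B1), and $o_P(n^{-1/2})$ if (B2) also holds. By \eqref{eq:rem} and the Cauchy--Schwarz inequality, the third term is bounded by a constant times the expression in (B3). Averaging over folds proves both claims. The argument for $Z=1$ is identical. \qed

\section*{Web Appendix C: Finitely many strata}

We use two classical inequalities for a polynomial $P$ of degree at most $N$ with $|P|\le m$ on $[-1,1]$. Markov's inequality gives $|P'|\le N^2m$ on $[-1,1]$. Bernstein's inequality gives $|P|\le mR^N$ on the closure of $\mathcal E_R$. We write $T_N$ for the Chebyshev polynomial, so that $|T_N(-\cosh s)|=\cosh(Ns)$. The increasing affine map from $I$ onto $[-1,1]$ sends $0$ to $-(1+v)/(1-v)=-\cosh c_v$.

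The derivative of $b\in\mathcal B$ is a covariance of $r(U)$ and $\gamma U$, so $|b'|\le\gamma/4$. The class $\mathcal B$ is compact in $C[0,1]$, being a continuous image of the weakly compact set of pairs $(r\pi,\pi)$. In particular it has finite nets, and the endpoints in Section 5.2 are measurable.

\begin{lemma}\label{lem:stable}
Let $d=b_1-b_2$ with $b_1,b_2\in\mathcal B$. Suppose that $|I'|\min_{I'}|d|\le\eps$ for every closed interval $I'\subset I$. Then, uniformly in $b_1,b_2$:
\begin{enumerate}[label=(\alph*)]
\item $\max_{[0,1]}|d|\le\eps\exp[\{c_v+o(1)\}\mathcal L(\eps)]$ as $\eps\to0$;
\item for each compact $S_0\subset S$ and $\vartheta\in(0,1)$, there is a constant $C$ such that $\max_{S_0}|d|\le C\eps^{1-\vartheta}$ for all $\eps\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $M_1,M_2$ be the denominators of $b_1,b_2$. Then $d=\Phi/(M_1M_2)$, where
$$\Phi(z)=\iint\{r_1(u)-r_2(u')\}e^{\gamma z(u+u')}\pi_1(du)\pi_2(du')$$
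is entire. On $[0,1]$ we have $1\le M_j\le e^\gamma$. Fix $s\ge1$. On $|z|\le s$, the degree-$N$ Taylor polynomial $P$ of $\Phi$ satisfies
$$|\Phi-P|\le t_N:=e^{2\gamma s}(2\gamma s)^{N+1}/(N+1)!.$$
Let $N\ge1$ be the least integer with $t_N\le\eps$. By Stirling's formula, $N\sim\mathcal L(\eps)$.

Put $m=\max_I|P|$. By Markov's inequality, $|P|\ge m/2$ on some interval $I'\subset I$ of length $(1-v)/(4N^2)$. On that interval $|d|\ge e^{-2\gamma}(m/2-\eps)$. The hypothesis then gives $m\le CN^2\eps$.

On $[0,1]$, Bernstein's inequality yields $|d|\le|\Phi|\le me^{c_vN}+\eps$, which proves (a). For (b), choose $s$ so that $S_0\subset\{|z|\le s\}$. Bernstein's inequality and \eqref{eq:zero} give $|d|\le CN^2C^N\eps=\eps^{1-o(1)}$ on $S_0$. This proves (b) for small $\eps>0$, and for $\eps=0$ by taking limits. Larger $\eps$ are covered by the uniform bound on $\mathcal B$ over $S_0$.
\end{proof}

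\subsection*{Proof of Theorem \ref{thm:strata}}

\emph{Coverage.} Condition on all $(W_i,A_i,\Delta_i)$. The variables $\Delta_i\{Y_i-Q_0(A_i,W_i)\}$ are independent and centered, and each has range of length at most one. Within a stratum, order them by decreasing $A_i$. By Hoeffding's maximal inequality, all partial sums are at most $n\rho_n$ in absolute value, except with probability at most $2e^{-2n\rho_n^2}$. By (A6), $|Q_0-b_v|\le\tau$ on $I$. So $b_v\in\mathcal C_n$ except with probability at most $2Ke^{-2n\rho_n^2}$. Similarly $|(P_n-P_0)b_v|\le\rho_n$ except with probability at most $2e^{-2n\rho_n^2}$. These probabilities sum to $\alpha$. Finally, \eqref{eq:psi} and (A6) give $|\Pc_v-P_0b_v|\le\tau$.

\medskip\noindent\emph{Upper bounds.} Let $\alpha$ be fixed or equal to $1/n$, and define
$$V_n=\max_w\sup_t|(P_n-P_0)1(W=w,A\ge t,\Delta=1)|.$$
By the Dvoretzky--Kiefer--Wolfowitz inequality (Massart, 1990), $V_n\le\{\log n/(2n)\}^{1/2}$ with probability at least $1-2K/n$. Work on this event.

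Let $d$ be the difference of two members of $\mathcal C_n$ in stratum $w$. We have $|d|\le1$, $|d'|\le\gamma$, and
$$1(a\ge t)d(a)=1(a\ge t)d(t)+\int_t^11(a\ge s)d'(s)\,ds.$$
It follows that, for all $t\in I$,
$$\Big|\int_t^1d(a)P_0(W=w)g_0(a\mid w)G_0(a,w)\,da\Big|\le2(\rho_n+\tau_n)+(1+\gamma)V_n.$$
On an interval $I'$ where $d$ does not vanish, it has constant sign. So $\delta|I'|\min_{I'}|d|$ is at most twice the right side. For large $n$, Lemma \ref{lem:stable}(a) therefore applies with $\eps=C\eps_n\{\log(1/\eps_n)\}^{1/2}$. Since $\mathcal L(\eps)\sim\mathcal L(\eps_n)$ and $\log(\eps/\eps_n)=o\{\mathcal L(\eps_n)\}$, the length of the interval is at most \eqref{eq:rate}. The complementary event adds at most $2K/n$ to its expectation.

For point estimation take $\alpha=1/n$ and use the midpoint of the interval, or $1/2$ if it is empty. The mean absolute error is at most the expected length plus $1/n$.

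To remove knowledge of $\gamma$ when $\tau=0$, choose integers $n_1<n_2<\cdots$ such that, for $n\ge n_j$, the estimator built for $\gamma=j$ has worst-case error at most $\eps_n\exp\{(c_v+1/j)\mathcal L(\eps_n)\}$ over its class of models. Use this estimator for $n_j\le n<n_{j+1}$. The classes increase with $\gamma$, so the resulting sequence attains \eqref{eq:rate} for each fixed $\gamma$.

\medskip\noindent\emph{Lower bounds.} Write $\eps=\eps_n$. Let $W$ be uniform and independent of everything else, let $A$ be uniform, and let $\Delta=1$. Take $\pi$ uniform on $\{0,1/N,\dots,1\}$, and put $y_a=e^{\gamma a/N}$. Let $\ell$ be the increasing affine map of $[y_v,y_1]$ onto $[-1,1]$, and expand
$$T_N\{\ell(y)\}=\sum_{j=0}^Na_jy^j.$$
Since $y_1-y_v\ge\gamma(1-v)/N$, we have $|\ell|\le CN$ on the unit circle. Cauchy's estimate and $|T_N(z)|\le(2|z|+1)^N$ give $|a_j|\le(C_1N)^N$, with $C_1$ depending only on $\gamma$ and $v$. Let $N$ be the largest integer such that $16N(N+1)(C_1N)^N\eps\le1$. Then $N\sim\mathcal L(\eps)$.

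For a small constant $c\in(0,1/2]$, set $h(j/N)=c\eps(N+1)a_j$ and interpolate linearly. Then $|h|\le1/(16N)$, and
$$f(a):=\frac{\int h(u)e^{\gamma au}\pi(du)}{M(a)}=\frac{c\eps\,T_N\{\ell(y_a)\}}{M(a)}.$$
Thus $|f|\le c\eps$ on $I$, and $f$ has constant sign on $[0,v)$. Uniformly for $a\in[0,1/N]$, we have $\ell(y_a)\to-\cosh c_v$. Consequently
\begin{equation}\label{eq:sep}
\Big|\int_0^vf\Big|\ge\frac{c\eps e^{-\gamma}}{2N}e^{N\{c_v-o(1)\}}=\eps\exp[\{c_v-o(1)\}\mathcal L(\eps)].
\end{equation}

Define two models, both with $r_\pm=3/4$ for $a<v$. If $\eps=n^{-1/2}$, let $r_\pm(a,u)=1/2-u/8\pm h(u)$ for $a\ge v$. These values lie in $[5/16,9/16]$, and the slope of $h$ is at most $1/8$ in absolute value. So both models satisfy (A5) and exact saturation. Their regressions differ by $2f$ on $I$ and agree elsewhere. The Kullback--Leibler divergence between the laws of the samples is at most $Cnc^2\eps^2=Cc^2$. By Pinsker's inequality, we can choose $c$ so that their total variation distance is at most $1/2-\alpha$.

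If $\eps=\tau_n>n^{-1/2}$, let $r_\pm(a,u)=1/2-u/8\pm\{h(u)-f(a)\}$ for $a\ge v$. Then (A6) holds, and the two observed-data laws are identical.

In both cases, \eqref{eq:psi} shows that the causal risks differ by some $s_n\ge2|\int_0^vf|-2c\eps$. Le Cam's two-point bound gives a mean absolute error of at least $s_n/4$ in one of the models. An interval with coverage $1-\alpha$ contains both risks, under either model, with probability at least $1-2\alpha-(1/2-\alpha)$. Its expected length is thus at least $(1/2-\alpha)s_n$. Together with \eqref{eq:sep}, this completes the proof. \qed

\section*{Web Appendix D: Arbitrary covariates}

\subsection*{The conformal map}
On the upper half-plane define the Schwarz--Christoffel integral
$$\Theta(y)=C_0\int_{e^{\gamma v}}^y\{s(s-e^{\gamma v})(e^\gamma-s)\}^{-1/2}ds.$$
The root is positive on $(e^{\gamma v},e^\gamma)$, and $C_0>0$ is chosen so that $\Theta(e^\gamma)=\pi$. This maps the half-plane conformally onto a rectangle, and extends continuously to the boundary. The points $e^{\gamma v},e^\gamma,\infty,0$ go to the vertices $0,\pi,\pi+i\log R,i\log R$, where $\log R$ is $C_0$ times the denominator of \eqref{eq:omega}. In particular $\Theta(1)=i(1-\omega)\log R$.

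The function $-\cos$ maps this rectangle conformally onto the upper half of $\mathcal E_R$. By Schwarz reflection, $J(z)=-\cos\Theta(e^{\gamma z})$ extends to a conformal map of $S$ onto $\mathcal E_R$. It is real and increasing on $\mathbb R$, and it maps $I$ onto $[-1,1]$. With $R_0=R^{1-\omega}$, we have $J(0)=-\cosh(\log R_0)$. Hence $J([0,1])$ lies in the closure of $\mathcal E_{R_0}$.

\subsection*{Proof of the upper bound in Theorem \ref{thm:general}}
Let $d=b_v-b_n$, and let $\eps(w)$ be the $L^2(I)$ norm of $d(\cdot,w)$. Since $b_v=Q_0$ on $I$, step 1 gives
$$\eps(w)\le2\norm{Q_n(\cdot,w)-Q_0(\cdot,w)}_{L^2(I)}+1/n,$$
so $\{E_0\eps(W)^2\}^{1/2}\le3n^{-q}$. The Legendre polynomials are bounded by one on $[-1,1]$, and $J'$ is bounded on $I$. Bernstein's inequality therefore gives $|H_N|\le\Lambda:=C(N+1)^2R_0^N$ on $[0,1]\times I$. It follows that $\widehat\Psi^c_v$ has standard deviation at most $C\Lambda n^{-1/2}$.

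Write $(\mathcal Hd)(a,w)=\int_IH_N(a,s)d(s,w)\,ds$, and define $k$ like $k_n$ with $g_0$ in place of $g_n$. Since $\Pc_v=E_0b_v$, the bias of $\widehat\Psi^c_v$ is
\begin{equation}\label{eq:bias2}
E_0\int_I\Big(k_n\frac{g_0G_0}{g_nG_n}-k\Big)d\;ds+E_0\int_0^1(\mathcal Hd-d)\,g_0\,da.
\end{equation}
We have $|k_n|\le\Lambda$, $|k_n-k|\le\Lambda\int|g_n-g_0|\,da$, and on $I$
$$\Big|\frac{g_0G_0}{g_nG_n}-1\Big|\le\delta^{-2}|g_0-g_n|+\delta^{-1}|G_0-G_n|.$$
By the Cauchy--Schwarz inequality, the first term of \eqref{eq:bias2} is at most $C\Lambda n^{-p-q}$ in absolute value.

For the second term, fix $R_1\in(R_0,R)$ and $\vartheta\in(0,1)$. The hypothesis of Lemma \ref{lem:stable} holds with $\eps(w)$, because $|I'|\min_{I'}|d|\le\int_I|d|\le\eps(w)$. So $d(J^{-1}(\cdot),w)$ is analytic on $\mathcal E_{R_1}$ and bounded there by $m(w)=C\eps(w)^{1-\vartheta}$. A function with these properties has $j$th Chebyshev coefficient at most $2m(w)R_1^{-j}$ in absolute value (Trefethen, 2013, Theorem 8.1), and its Chebyshev series converges to it on $\mathcal E_{R_1}$.

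Let $d_N$ be the partial sum of degree $N$, composed with $J$. Then $|d-d_N|\le Cm(w)R_1^{-N}$ on $I$, and $|d-d_N|\le Cm(w)(R_0/R_1)^N$ on $[0,1]$. Orthogonality of the Legendre polynomials gives $\mathcal Hd_N=d_N$. Hence $|\mathcal Hd-d|\le C\Lambda m(w)R_1^{-N}$ on $[0,1]$. By Jensen's inequality, $E_0m(W)\le Cn^{-q(1-\vartheta)}$. Altogether,
$$E|\widehat\Psi^c_v-\Pc_v|\le C(N+1)^2R_0^N\big\{n^{-1/2}+n^{-p-q}+n^{-q(1-\vartheta)}R_1^{-N}\big\}.$$
Here $R^N\asymp n^\nu$ and $R_0^N\asymp n^{(1-\omega)\nu}$, while $n^{-1/2}+n^{-p-q}\le2n^{-q-\nu}$. The estimator does not depend on $R_1$ or $\vartheta$. Letting $R_1\uparrow R$ and $\vartheta\downarrow0$ gives the bound $n^{-q-\omega\nu+o(1)}$. \qed

\subsection*{Proof of the lower bound in Theorem \ref{thm:general}}

\emph{Step 1: a function that is small only above the threshold.} Take $N=\lceil\nu\log n/\log R\rceil+N_0$, where $N_0$ is a large constant with $R^{-N_0}\le v/2$. With $y=e^{\gamma z}$, define
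$$f(z)=\frac{\sqrt y}{(1+\sqrt y)^2}\,R^{-N}T_N\{J(z)\},\qquad z\in S.$$
Then $|f|\le R^{-N}$ on $I$, and $f$ has constant sign on $[0,v)$. The function $\operatorname{arcosh}|J(a)|$ is Lipschitz near $a=0$, where it equals $\log R_0$. So $|f|\ge c(R_0/R)^N$ on $[0,1/N]$. For $N_0$ large enough, it follows that
\begin{equation}\label{eq:sep2}
\Big|\int_0^1f\Big|\ge R^{-N}(cR_0^N/N-1)\ge c'R^{-\omega N}/N.
\end{equation}

\medskip\noindent\emph{Step 2: realizing it by averages of confounding curves.} Write $f(z)=\tilde f(y)$. The function $\tilde f$ is analytic on $\mathbb C\setminus(-\infty,0]$, real on $(0,\infty)$, and continuous up to each side of the cut. We have $|T_N|\le R^N$ on $\mathcal E_R$ and $\operatorname{Re}\sqrt y\ge0$, so $|\tilde f(y)|\le|y|^{1/2}/(1+|y|)$. Apply Cauchy's formula on a keyhole contour. The contributions of the small and large circles vanish, leaving
$$\tilde f(y)=-\frac1\pi\int_0^\infty\frac{\operatorname{Im}\tilde f(-s+i0)}{y+s}\,ds=\int_0^\infty\frac{s}{y+s}\,\chi(s)\,\mathsf m(ds).$$
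Here $\mathsf m(ds)=ds/\{\pi\sqrt s(1+s)\}$ is a probability measure, and $\chi(s)=-(1+s)s^{-1/2}\operatorname{Im}\tilde f(-s+i0)$ satisfies $|\chi|\le1$. Letting $y\downarrow0$ gives $\int\chi\,d\mathsf m=0$. Thus $\mathsf m_\pm=(1\pm\chi)\mathsf m$ are probability measures. With $\ell_s(a)=s/(e^{\gamma a}+s)$ and $\bar\ell=\int\ell_s\,\mathsf m(ds)$,
$$\int\ell_s\,\mathsf m_\pm(ds)=\bar\ell\pm f.$$

\medskip\noindent\emph{Step 3: two priors.} Let $\Delta=1$. Let $W$ be uniform on the unit cube, which we divide into $m$ cells of equal volume. Under the prior labelled $\pm$, each cell independently receives $s\sim\mathsf m_\pm$ and an independent uniform sign $\xi$. In that cell, let $\pi_w$ be supported on $\{0,1\}$ with $\pi_w(\{0\})/\pi_w(\{1\})=s$. With $\epsilon=n^{-q}/8$, set
$$r=3/4\quad(a<v),\qquad r=1/2+\epsilon(\xi+1-u)\quad(a\ge v).$$
Exact saturation and (A5) hold. Also $b_v=1/2+\epsilon(\xi+\ell_s)$, which is within $n^{-q}$ of $Q_n=1/2$.

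Let $g_0(a\mid w)=1\mp\xi h(a)$, where $h$ is chosen as follows. If $p\ge1/2-q$, put $h=0$. Otherwise put $h=f$ on $I$ and $h=-v^{-1}\int_If$ on $[0,v)$; in this case $\nu=p$ and $|h|\le R^{-N}/v\le n^{-p}/2$. In both cases $\int_0^1h=0$, and every model drawn from either prior belongs to $\mathcal M_n$.

\medskip\noindent\emph{Step 4: comparison.} Averaging over the labels of a cell gives a law $\bar P_\pm$ for $(A,Y)$. Under it $A$ is uniform, and the regression of $Y$ is $3/4$ below $v$ and $1/2+\epsilon\{\bar\ell\pm(f-h)\}$ on $I$. If $p<1/2-q$, then $\bar P_+=\bar P_-$. Otherwise $\nu=1/2-q$, the regressions on $I$ lie in $[1/2,5/8]$, and the Kullback--Leibler divergence between the $n$-fold products is at most $20n\epsilon^2R^{-2N}\le1/2$. In either case the products are within total variation distance $1/2$.

The probability that two observations share a cell is at most $n^2/m$. Given covariate values in distinct cells, the pairs $(A_i,Y_i)$ are independent with law $\bar P_\pm$. The two prior predictive laws of the sample are therefore within total variation distance $1/2+n^2/m$.

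The causal risk is an average of $m$ independent variables $\int_0^1b_vg_0\,da\in[0,1]$. Since $\int h=0$, their mean is
$$\psi_\pm=\tfrac12+\epsilon\int_0^1\bar\ell\pm\epsilon\int_0^1f.$$
The prior expectation of $|\Pc_v-\psi_\pm|$ is at most $m^{-1/2}$. Averaging the risk of an estimator $T$ over the two priors gives
$$\sup_{\mathcal M_n}E|T-\Pc_v|\ge\tfrac12|\psi_+-\psi_-|\big(\tfrac12-n^2/m\big)-m^{-1/2}.$$
Let $m\to\infty$ with $n$ fixed. By \eqref{eq:sep2}, the limit is at least $c\,n^{-q-\omega\nu}/\log n$. \qed

\end{document}
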